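# How Stable Can a Sliced Wasserstein Score Be? The Optimal Coefficient of Variation of the Finite-Sample Floor in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric for generative models returns a random, nonzero value even when its two samples come from the same distribution. The APEX study measures the stability of this *finite-sample floor* by its coefficient of variation (CV), and reports small values for the Sliced Wasserstein Distance (SWD). We determine how small this coefficient can be. In every fixed dimension $d\ge2$, for the exact SWD of order two between independent samples of size $n$, the infimum of the CV over nondegenerate distributions with finite second moment is
$$\Theta_d\big(n^{-(d-1)/(4(d+3))}\big).$$
This holds for both the distance and its square. For $d\ge3$, the rate is attained by unit-norm embeddings whose law depends on $n$, and one fixed law attains it for all $n$ up to a factor $\log^3n$. In contrast, on the unit sphere and at fixed bandwidth, the CV of the squared plug-in Gaussian-kernel MMD cannot tend to zero with $n$.

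## 1 Introduction

Image generators are usually evaluated by embedding real and synthetic images and comparing the two point clouds. Two real samples already receive a positive score, and this floor is the reference against which a degradation is judged. Its reproducibility is therefore part of the quality of a metric.

Gallegati et al. [1] make this explicit in their evaluation of APEX, which applies the SWD to CLIP and DINOv2 embeddings. They divide the standard deviation of the floor by its mean and obtain values between $0.02$ and $0.07$. On CLIP features, these are two to five times smaller than those of the kernel metric CMMD [2]. The finding is empirical, since the theorem of [1] concerns the number of projections. It leaves open how far more samples, or a better embedding, could reduce the coefficient.

There are two natural guesses. An average of $n$ independent terms has CV of order $n^{-1/2}$. On the other hand, the matching cost of uniform samples on a line has CV of constant order [3], and the SWD averages such costs. The best possible behaviour lies strictly between these guesses. We prove the following.

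- **A lower bound.** For every nondegenerate distribution on $\mathbb R^d$, $d\geq2$, with finite second moment, the CV is at least $c_d\,n^{-(d-1)/(4(d+3))}$.
- **Matching examples.** For each $n$, some distribution attains this rate up to a constant depending on $d$. For $d\ge3$ it lies on the unit sphere, and a single distribution works for all $n$ at the cost of $\log^3n$.
- **A separation from kernel metrics.** On these spherical distributions, the squared plug-in Gaussian-kernel MMD of fixed bandwidth has a CV bounded away from zero.

Section 2 reviews earlier work. Section 3 states the theorems, Section 4 describes the examples, and Section 5 discusses the consequences. Proofs are in the appendices.

## 2 Related Work

The SWD was introduced by Rabin et al. [4]. The mean of the one-dimensional floor is studied in depth by Bobkov and Ledoux [5]. In particular, a gap in the support can raise the expected squared cost from order $1/n$ to order $1/\sqrt n$, and our examples use this effect. Convergence rates for sliced distances are given in [6, 7].

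Fluctuations have mostly been studied for a fixed distribution. See [3, 8] for the line and [9] for sliced distances. Del Barrio and Loubes [10] bound the variance of transport costs by the Efron–Stein inequality, as we do for our examples. Feng and Mordant [11] and Feng [12] study the fluctuations of the unsliced quadratic matching cost on the flat torus, and [12] obtains a variance lower bound from the Hoeffding decomposition. We know of no earlier work that determines the smallest relative fluctuation of a sliced cost over all distributions.

Our lower bound uses the Hájek projection of order statistics [13] and the Yao–Yao partition [14, 15]. It also uses Macbeath regions, whose basic properties go back to [16, 17]. The $O(s^{-(d-1)/2})$ bound on the number of disjoint regions at depth $s$ is due to Arya, da Fonseca and Mount [18], and was refined through polarity in [19]. We prove the version we need, for epigraphs, together with an overlap estimate.

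## 3 The finite-sample floor

Write $\pi_\theta(x)=\theta\cdot x$, and let $d\theta$ be the uniform probability measure on $\mathbb S^{d-1}$. The squared SWD is
$$SW_2(\mu,\nu)^2=\int W_2(\pi_{\theta\sharp}\mu,\pi_{\theta\sharp}\nu)^2\,d\theta .$$
The following is the population version of the stability criterion in [1].

**Definition 1 (Floor and coefficient of variation).** A probability measure $\mu$ on $\mathbb R^d$ is *admissible* if it has finite second moment and is nondegenerate, that is, not a point mass. Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent with law $\mu$, and let $\mu_n,\mu_n'$ be the two empirical measures. The *floor* is $R_n=SW_2(\mu_n,\mu_n')$. For a random variable $T\ge0$ with finite positive mean, $\mathrm{CV}(T)=\mathrm{sd}(T)/\mathbb ET\in[0,\infty]$.

### 3.1 Analysis on the number of samples

Set
$$\alpha=\frac{d-1}{4(d+3)} .$$

**Theorem 1.** *For every $d\ge2$ there is $c_d>0$ such that, for all $n\ge2$ and all admissible $\mu$ on $\mathbb R^d$,*
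$$\min\{\mathrm{CV}(R_n),\mathrm{CV}(R_n^2)\}\ge c_d\,n^{-\alpha}.$$

**Theorem 2.** *There are constants $C_d$ with the following properties.*

*(a) For all $d\ge2$ and $n\ge2$, some admissible $\mu$ on the unit ball satisfies*
$$\max\{\mathrm{CV}(R_n),\mathrm{CV}(R_n^2)\}\le C_d\,n^{-\alpha}.$$
*For $d\ge3$, it can be chosen on $\mathbb S^{d-1}$, with density at most $2$ relative to the uniform law.*

*(b) For every $d\ge3$, a single distribution on $\mathbb S^{d-1}$ with density at most $2$ has both coefficients at most $C_d\,n^{-\alpha}\log^3n$ for all $n\ge2$.*

Theorem 1 is proved in Appendices A and B, and Theorem 2 in Appendix C. The exponent is $1/20$ in the plane and $1/12$ in dimension three. It increases to $1/4$ as $d\to\infty$.

## 4 Extremal distributions

**Islands on the sphere.** Let $d\ge3$ and $m=d-1$. Choose centres $c_i\in\mathbb S^{d-1}$ and radii $\delta_i\le1/20$ such that the open balls $B(c_i,20\delta_i)$ are disjoint. The $i$-th *moat* is
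$$\{x\in\mathbb S^{d-1}:\ \delta_i<|x-c_i|<4\delta_i\},$$
and the cap it encloses is an *island*. Give the $i$-th moat weight $\delta_i^{m/2+4}$, give the rest of the sphere weight $1$, and normalise. Part (a) of Theorem 2 uses one radius, and part (b) uses all small dyadic radii.

**Where the exponent comes from.** Informally, take $r$ islands of radius about $r^{-1/m}$. A projection pointing at an island has an almost empty interval of length $\varepsilon\approx r^{-2/m}$. The two samples' counts on that island differ by about $\sqrt{n/r}$, and the excess points must cross the interval. Thus $nR_n^2\approx\varepsilon^2\sqrt{n/r}$.

Different islands are nearly independent, so this contribution fluctuates by $\varepsilon^2\sqrt n/r$. The rest of the sphere contributes fluctuations of order one. The two balance at $r=n^{2\alpha}$, where the CV is about $r^{-1/2}$.

## 5 Results and Discussion

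Two elementary bounds, proved in Appendix D, help to interpret the theorems.

**Proposition 3.** *Let $\mu$ be admissible and $n\ge1$.*

*(a) If $\mu$ is supported on $\mathbb S^{d-1}$, the MMD with kernel $e^{-|x-x'|^2/(2\sigma^2)}$ satisfies $\mathrm{CV}\big(\mathrm{MMD}(\mu_n,\mu_n')^2\big)\ge e^{-1/\sigma^2}/\sqrt d$.*

*(b) In general, $\mathrm{sd}(R_n^2)\ge2\|\mathrm{Cov}(\mu)\|_F/(nd)$.*

**Comparison with kernel metrics.** Fix $d\ge3$ and the bandwidth. On the distribution of Theorem 2(b), the CV of the squared plug-in MMD exceeds that of the squared SWD by a factor of order at least $n^\alpha/\log^3n$. An advantage of the kind observed in [1] can therefore grow polynomially with the sample size.

**Stability and sensitivity.** Translating one sample by a vector $a$ raises the expected squared score by exactly $|a|^2/d$. By Proposition 3(b), this is at most $n|a|^2/(2\|\mathrm{Cov}(\mu)\|_F)$ standard deviations of the squared floor, however small the CV is. Our examples obtain a small CV by raising the mean of the floor. A small CV alone is thus not evidence of sensitivity.

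**Limitations.** The constants in Theorems 1 and 2 depend on $d$, so the theorems give no useful numerical prediction at the dimensions $768$ and $3072$ used in [1]. We assume independent sampling, and we do not treat a fixed finite set of projections. We do not know whether a logarithmic loss in Theorem 2(b) is necessary.

## 6 Conclusions

In fixed dimension $d\geq 2$, the smallest coefficient of variation of the exact Sliced Wasserstein floor has order $n^{-(d-1)/(4(d+3))}$. No admissible embedding distribution does better, and for $d\ge3$ unit-norm embeddings achieve this order. The optimal rate when $d$ grows with $n$ remains open.

## Appendix A. Proof of Theorem 1

We show that both $\mathrm{CV}(R_n)$ and $\mathrm{CV}(R_n^2)$ are at least $c_dn^{-\alpha}$. Throughout the appendices, $m=d-1$, and $\lesssim,\gtrsim,\asymp$ hide constants depending only on $d$.

*Remark 1 (Intrinsic dimension).* If $\mu$ lies in an affine subspace of dimension $k\ge2$, the squared SWD in $\mathbb R^d$ is $k/d$ times the one in that subspace. The theorem then applies with $k$ in place of $d$.

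*Remark 2 (Monte Carlo directions).* If uniform directions are redrawn independently for each evaluation, the estimate of $R_n^2$ has the same mean and at least the same variance. The lower bound applies to it as well.

We need two lemmas.

**Lemma 1.** *Let $U,V$ be i.i.d., nonconstant and square integrable in a separable Hilbert space, with covariance operator $\mathsf S$. Put $T=\|U-V\|$, $b^2=\mathbb ET^2=2\operatorname{tr}\mathsf S$ and $v=\operatorname{Var}T$. Then $\mathrm{sd}(T^2)\ge2\|\mathsf S\|_{HS}$, and*
$$\frac{\|\mathsf S\|_{HS}}{16\operatorname{tr}\mathsf S}\le\frac{\sqrt v}{b}\le\min\{\mathrm{CV}(T),\mathrm{CV}(T^2)\}.$$

*Proof.* Assume $\mathbb EU=0$. The variable $\langle U,V\rangle$ has second moment $\|\mathsf S\|_{HS}^2$ and conditional mean zero given either argument. Expanding $T^2$ gives the first claim. The last inequality follows from $\mathbb ET\le b$ and $v\le\mathbb E(T-b)^2\le\operatorname{Var}(T^2)/b^2$.

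Let $A=\{\|U\|\le2b\}$, so $\mathbb P(A)\ge7/8$. Off $A$, Jensen's inequality gives $\mathbb E[T\mid U]-\mathbb ET\ge\|U\|/2$. Hence $\mathbb E\|U\|^21_{A^c}\le4v$, and Cauchy–Schwarz gives $\|\mathbb E[U\mid A]\|^2\le v$. If $\mathsf S'$ is the covariance of $U$ given $A$, it follows that $\|\mathsf S\|_{HS}\le\|\mathsf S'\|_{HS}+5v$.

When $\|U\|,\|V\|\le2b$, we have $|T^2-(\mathbb ET)^2|\le5b\,|T-\mathbb ET|$. The first claim, applied conditionally on this event, gives $\|\mathsf S'\|_{HS}\le3b\sqrt v$. Since $v\le b^2$, we obtain $\|\mathsf S\|_{HS}\le8b\sqrt v$. ∎

Put $Q=[-1,1]^m$, $\ell_y(x)=(1,y)\cdot x$ for $y\in\mathbb R^m$, and $q=1+1/(2d)$. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $\lambda$ be a finite measure on $\{|x|\le\rho\}$ and let $u>0$. There is a continuous $h:Q\to[0,\infty)$ such that $h(y)\le t$ whenever $t\ge0$ and $\lambda(\ell_y>t)\le u$, with the following properties. Write $\operatorname{dep}(x)=\max_{y\in Q}(\ell_y(x)-h(y))$, and let $0<s\le\sqrt d\,\rho$.*

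*(a) $Q$ splits into $\lesssim(\rho/s)^{m/2}$ Borel cells $\Omega_i$. For each cell, an open set $B_i$ with $\lambda(B_i)\lesssim u$ contains $\{\ell_y>h(y)+s\}$ for all $y\in\Omega_i$.*

*(b) The set $\{s<\operatorname{dep}\le2s\}$ splits into $\lesssim(\rho/s)^{m/2}$ Borel classes $C_i$ with $\lambda(C_i)\lesssim u$. For every $J>0$, outside a set of $y\in Q$ of volume $\lesssim J^{-q}$, at most $J$ classes meet $\{\ell_y>h(y)\}$.*

**Proof of Theorem 1.** There are five steps. Steps (i) and (ii) reduce the theorem to a trace inequality for a nonnegative kernel. Step (iii) controls the tails of $\mu$. Step (iv) bounds dyadic pieces of the trace, and Step (v) sums them.

**Step (i): linearisation.** For $0\le k<n$, let $U_{\theta,k}$ and $V_{\theta,k}$ be the $(k+1)$-th largest of the $\theta\cdot X_i$ and of the $\theta\cdot Y_i$, respectively. Then $nR_n^2=\|U-V\|^2$ in $L^2(d\theta;\mathbb R^n)$. Let $\mathsf S$ be the covariance of $U$ and $H=\|\mathsf S\|_{HS}$. By Lemma 1, it suffices to prove
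$$\operatorname{tr}\mathsf S\lesssim n^\alpha H.\tag{1}$$
The orthogonal projection of $U$ onto arrays constant in $k$ is $\theta\cdot\bar X$, where $\bar X$ is the sample mean. Its covariance has the same nonzero spectrum as $\mathrm{Cov}(\mu)/d$, so
$$H\ge\|\mathrm{Cov}(\mu)\|_F/d.\tag{2}$$
Sorting is $1$-Lipschitz, so both sides of (1) converge when vanishing Gaussian noise is added to the $X_i$. We may therefore assume that $\mu$ has a positive density.

Write $u(t)=u_\theta(t)=\mu(\theta\cdot x>t)$ and $b_k(u)=\mathbb P(\mathrm{Bin}(n-1,u)=k)$. The event $U_{\theta,k}>t$ means that $N(t)=\#\{i:\theta\cdot X_i>t\}$ exceeds $k$. Hence
$$\Phi_{\theta,k}(x):=\sqrt n\,\big(\mathbb E[U_{\theta,k}\mid X_1=x]-\mathbb EU_{\theta,k}\big)=\sqrt n\int b_k(u(t))\big(1_{\theta\cdot x>t}-u(t)\big)dt .$$
The Hájek projection $n^{-1/2}\sum_i\Phi(X_i)$ has covariance $\preceq\mathsf S$. That covariance has the same nonzero spectrum as the kernel $G(x,x')=\langle\Phi(x),\Phi(x')\rangle$ on $L^2(\mu)$. Thus $\|G\|_{HS}\le H$. We claim that also
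$$\operatorname{tr}\mathsf S\le2\operatorname{tr}G.\tag{3}$$

Fix $\theta$ and $s<t$. Let $\Delta_n=N(t)-N'(s)$, where $N'$ is an independent copy of $N$. This is a sum of $n$ independent steps, equal to $1,-1,0$ with probabilities
$$p_+=u(t)(1-u(s)),\qquad p_-=u(s)(1-u(t)),\qquad p_0=u(s)u(t)+(1-u(s))(1-u(t)).$$
Writing each variance as a double integral of covariances of indicators gives
$$\sum_k\operatorname{Var}U_{\theta,k}=2\iint_{s<t}\mathbb E(\Delta_n)_+,\qquad\sum_k\mathbb E\Phi_{\theta,k}(X_1)^2=2\iint_{s<t}np_+\mathbb P(\Delta_{n-1}=0).$$
By exchangeability of the steps and $p_+\le p_-$,
$$\mathbb E(\Delta_n)_+=n\big[p_+\mathbb P(\Delta_{n-1}\ge0)-p_-\mathbb P(\Delta_{n-1}\ge2)\big]\le np_+\mathbb P(\Delta_{n-1}\in\{0,1\}).$$
Moreover,
$$\mathbb P(\Delta_{n-1}=j)=\Big(\frac{p_+}{p_-}\Big)^{j/2}\frac1{2\pi}\int_0^{2\pi}\big(p_0+2\sqrt{p_+p_-}\cos\omega\big)^{n-1}\cos(j\omega)\,d\omega .$$
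Since $p_0\ge2\sqrt{p_+p_-}$, the value at $j=1$ is at most the value at $j=0$. This proves (3).

**Step (ii): a nonnegative kernel.** We use the Yao–Yao theorem [15, Theorem 3 and Proposition 4]. For a probability measure vanishing on hyperplanes, $\mathbb R^d$ splits into $2^d$ cones of mass $\zeta=2^{-d}$ with a common apex, such that every closed half-space containing the apex contains one of the cones. Translate the apex to $0$ and define
$$F_{\theta,k}(x)=\sqrt n\int_0^{(\theta\cdot x)_+}b_k(u_\theta(t))\,dt,\qquad K(x,x')=\int\sum_kF_{\theta,k}(x)F_{\theta,k}(x')\,d\theta .$$
Put $F^-_{\theta,k}=F_{-\theta,n-1-k}$. This is the same integral taken over $[\min(\theta\cdot x,0),0]$. The function $\Phi_{\theta,k}$ is $F_{\theta,k}-F^-_{\theta,k}$ minus its mean, and $F_{\theta,k}F^-_{\theta,k}=0$. Hence $\operatorname{tr}G\le2\operatorname{tr}K$. We show that
$$\|K\|_{HS}\lesssim H.\tag{4}$$

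Let $u_0=u_\theta(0)\in[\zeta,1-\zeta]$ and $u_1=u_0+\zeta^2/2$. Call $(\theta,k)$ *upper* if $k\le(n-1)u_0$. For upper pairs, set
$$a_{\theta,k}=\sqrt n\int_{u(t)\le u_1}b_k(u(t))\,u(t)\,dt,\qquad e_{\theta,k}=\sqrt n\int_{u(t)>u_1}b_k(u(t))\,dt .$$
For $u>u_1$, Chebyshev's inequality gives
$$b_k(u)\le\zeta^{-1}(1-u)\,\mathbb P(\mathrm{Bin}(n-2,u)=k)\lesssim u(1-u)/n.$$
Since $\int u(1-u)\,dt\le\mathrm{sd}(\theta\cdot X_1)$, inequality (2) yields $\int\sum_ke_{\theta,k}^2\,d\theta\lesssim H$.

Choose a cone $Z\subset\{\theta\cdot x\le0\}$ of the partition. Then $\mu(Z\cap\{\theta\cdot x>t\})\le(u(t)-u_0)_+$, which is at most $\zeta u(t)/2$ when $u(t)\le u_1$. Therefore
$$-\int_Z\Phi_{\theta,k}\,d\mu\ge\tfrac\zeta2a_{\theta,k}-e_{\theta,k}.$$
There are $2^d$ cones, and each satisfies $\langle G1_Z,1_Z\rangle\le H$. It follows that $\int\sum_ka_{\theta,k}^2\,d\theta\lesssim H$.

For an upper pair, $\sup F^-_{\theta,k}\le a_{\theta,k}/\zeta+e_{\theta,k}$ and $\int F_{\theta,k}\,d\mu\le a_{\theta,k}$. Thus $|F_{\theta,k}-\Phi_{\theta,k}|\lesssim a_{\theta,k}+e_{\theta,k}$. If $(\theta,k)$ is not upper, then $(-\theta,n-1-k)$ is upper, and the same supremum bound controls $F_{\theta,k}$ itself. Consequently
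$$F=\Phi\,1_{\rm upper}+\Psi,\qquad\mathbb E\|\Psi(X_1)\|^2\lesssim H.$$
As an operator, $K$ is thus at most $2G$ plus a positive operator of trace $\lesssim H$. This proves (4).

Dilating $\mu$ multiplies $\operatorname{tr}K$ and $\|K\|_{HS}$ by the same factor. It remains to prove $\operatorname{tr}K\lesssim n^\alpha$ when $\|K\|_{HS}=1$.

**Step (iii): tails.** Let $p(\rho)=\mu(|x|>\rho)$. For $t>\rho$, Markov's inequality gives $\sum_{k\le2np(\rho)}b_k(u(t))\ge1/2$. Hence, for $|x|>4\rho$,
$$\int\sum_{k\le2np(\rho)}F_{\theta,k}(x)\,d\theta\ge\frac{\sqrt n}2\int(\theta\cdot x-\rho)_+\,d\theta\gtrsim\sqrt n\,|x|.$$
Test $K$ on $f(x)=|x|1_{|x|>4\rho}$. Cauchy–Schwarz in $(\theta,k)$ gives
$$\|f\|_2^2\ge\langle Kf,f\rangle\gtrsim\frac{n\|f\|_2^4}{1+2np(\rho)}.$$
Therefore
$$\int_{|x|>4\rho}|x|^2\,d\mu\lesssim p(\rho)+1/n.\tag{5}$$
In particular, $p(4\rho)\lesssim\rho^{-2}(p(\rho)+1/n)$. Three iterations give $p(\rho)\lesssim\rho^{-6}+1/n$.

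Since $K(x,x)\le n|x|^2$, inequality (5) shows that $\{|x|>4n^{1/6}\}$ contributes $\lesssim1$ to the trace. Let $\lambda$ be the restriction of $\mu$ to the complementary ball. Then
$$\lambda(|x|>\rho)\lesssim\rho^{-6}\qquad\text{for all }\rho>0.\tag{6}$$

**Step (iv): dyadic pieces.** Split the sphere of directions into the $2d$ radial images of the faces of a cube. Restricting the integral defining $K$ to one patch decreases $K$ pointwise, so it suffices to treat the patch $\theta=(1,y)/|(1,y)|$, $y\in Q$.

For $t\ge0$ we have $1-u(t)\ge\zeta$, so $\sum_kb_k^2\le\max_kb_k\lesssim(nu(t))^{-1/2}$. After rescaling $t$ and absorbing the bounded Jacobian, the functions on this patch take the form
$$F_y(x)=\int_0^\infty\beta(y,t)1_{\ell_y(x)>t}\,dt,\qquad\beta(y,t)\in[0,\infty)^n,\qquad|\beta(y,t)|^2\lesssim\sqrt{n/\lambda(\ell_y>t)}.$$
Put $K_\Omega(x,x')=\int_\Omega F_y(x)\cdot F_y(x')\,dy\ge0$. We know that $\|K_Q\|_2\le1$ in $L^2(\lambda\otimes\lambda)$, and we must bound $\operatorname{tr}K_Q=\int K_Q(x,x)\,d\lambda$.

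For $u=1,\frac12,\frac14,\dots$, let $F^u_y$ be the part of the integral where $u/2<\lambda(\ell_y>t)\le u$. Define
$$\mathcal N(u,A)^2=\frac1u\int_Q\Big|\int_AF^u_y\,d\lambda\Big|^2dy.$$
By Minkowski's inequality, each coordinate of $F^u_y$ has $L^2(\lambda)$ norm at most $2u^{-1/2}$ times its integral. Hence $(\operatorname{tr}K_Q)^{1/2}\le2\sum_u\mathcal N(u,\mathbb R^d)$. Also, $\mathcal N(u,\cdot)$ is countably subadditive.

Set
$$r=n^{2\alpha},\qquad\varepsilon=n^{-1/(m+4)},\qquad\text{so that}\qquad\varepsilon^{-m/2}=r=\varepsilon^2\sqrt n.\tag{7}$$
Let $A_1$ be the unit ball and $A_\rho=\{\rho/2<|x|\le\rho\}$ for $\rho=2,4,\dots$. For each $(u,\rho)$, apply Lemma 2 to $\lambda|_{A_\rho}$. Only thresholds $t\ge h(y)$ occur in $F_y^u$, so points with $\operatorname{dep}\le0$ contribute nothing. For $s\in\varepsilon2^{\mathbb Z}$, put $A_{u,\rho,s}=A_\rho\cap\{s<\operatorname{dep}\le2s\}$, which is empty if $s>\sqrt d\rho$. Then
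$$(\operatorname{tr}K_Q)^{1/2}\le2\sum_{u,\rho,s}\mathcal N(u,A_{u,\rho,s}).\tag{8}$$

Fix one piece $A=A_{u,\rho,s}$ and parameters $D,J>0$. Split $F^u_y=F'_y+F''_y$ according to whether $t\le h(y)+D$ or not. For every $y$,
$$\frac1u\Big|\int_AF'_y\,d\lambda\Big|^2\lesssim D^2\sqrt{nu}.\tag{9}$$
With $D=2s$, the function $F''_y$ vanishes on $A$. Thus
$$\mathcal N(u,A)^2\lesssim s^2\sqrt{nu}.\tag{10}$$

For general $D$ we use the Cauchy–Schwarz bound
$$\int_\Omega\Big|\int_BF_y\,d\lambda\Big|^2dy\le\lambda(B)\,\|K_\Omega1_{B\times B}\|_2.\tag{11}$$
If $D>\sqrt d\rho$, then $F''_y=0$ on $A$. Otherwise, apply Lemma 2(a) at scale $D$, and (11) to each pair $(\Omega_i,B_i\cap A_\rho)$. The kernels $K_{\Omega_i}$ are nonnegative and sum to $K_Q$, so $\sum_i\|K_{\Omega_i}\|_2^2\le1$. Therefore
$$\frac1u\int_Q\Big|\int_AF''_y\,d\lambda\Big|^2dy\lesssim\sum_i\|K_{\Omega_i}\|_2\lesssim(\rho/D)^{m/4}.$$

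For $F'$, take the classes $C_i$ of Lemma 2(b) at scale $s$, intersected with $A_\rho$. On the exceptional set of $y$, use (9). Elsewhere,
$$\Big|\int_AF'_y\,d\lambda\Big|^2\le J\sum_i\Big|\int_{C_i}F_y\,d\lambda\Big|^2 .$$
The sets $C_i\times C_i$ are disjoint, so by (11) the right side integrates to at most $J(\sum_i\lambda(C_i)^2)^{1/2}$. By (6) and the bound on the number of classes,
$$\sum_i\lambda(C_i)^2\lesssim\min\{u\rho^{-6},\,u^2(\rho/s)^{m/2}\}.$$
Altogether,
$$\mathcal N(u,A)^2\lesssim(\rho/D)^{m/4}+J\min\{\rho^{-3}u^{-1/2},(\rho/s)^{m/4}\}+J^{-q}D^2\sqrt{nu}.\tag{12}$$

**Step (v): summation.** Put $\bar u=ru$, $\bar s=s/\varepsilon$, $\kappa=(1+q+8/m)^{-1}$, and
$$\gamma=\min\{\rho^{-3}\bar u^{-1/2},(\rho/\bar s)^{m/4}\},\qquad\xi=(\rho^2\bar u^{1/2}\gamma^q)^\kappa .$$
Choose $D=\rho\varepsilon\xi^{-4/m}$ and $J=\xi/\gamma$. By (7), each term on the right of (12) equals $\sqrt r\,\xi$, and the right side of (10) equals $\sqrt r\,\bar s^2\bar u^{1/2}$.

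Write $(\rho,\bar u,\bar s)=(2^i,2^j,2^l)$, with $i\ge0$. We have shown that $\mathcal N(u,A)^2\lesssim\sqrt r\,2^{\min\{\kappa f_1,\kappa f_2,f_3\}}$, where
$$f_1=(2-3q)i-\tfrac{q-1}2j,\qquad f_2=2i+\tfrac j2+\tfrac{qm}4(i-l),\qquad f_3=2l+\tfrac j2 .$$
Suppose all three forms are nonnegative at a real triple with $i\ge0$. Since $q>1$, the first gives $j\le-6i$. The third gives $f_2\le(2+qm/4)(i+j/4)$, so $j\ge-4i$. Hence $i=j=0$, and then $l=0$.

By homogeneity and compactness, the minimum of the three forms is therefore at most $-c(i+|j|+|l|)$ on $\{i\ge0\}$, for some $c=c(d)>0$. The triples in (8) lie in a translate of $\mathbb Z^3$, so the sum there is $\lesssim r^{1/4}$. Thus $\operatorname{tr}K\lesssim\sqrt r=n^\alpha$. Together with (3) and (4), this proves (1). ∎

## Appendix B. Proof of Lemma 2

By scaling, take $\rho=1$. For a set, $|\cdot|$ denotes its volume.

**Step (i): the function $h$.** For $\vartheta\in\mathbb R^d$, let $\chi(\vartheta)=\min\{t\ge0:\lambda(\vartheta\cdot x>t)\le u\}$. This function is positively homogeneous and at most $|\vartheta|$. For $y\in\mathbb R^m$, define
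$$h(y)=\inf\Big\{\sum_j\chi(\vartheta_j):\ \sum_j\vartheta_j=(1,y)\Big\},$$
where the sums are finite. Then $h$ is convex and $1$-Lipschitz, and $0\le h(y)\le\chi(1,y)$. By Carathéodory's theorem for cones in $\mathbb R^{d+1}$, sums of $d+1$ terms suffice.

Let $E=\{(y,t):y\in2Q,\ t\ge h(y)\}\subset\mathbb R^d$. For $z=(y,t)\in E$, put $\tau(z)=t-h(y)$ and $\mathcal H(z)=\{\ell_y>t\}$. A union bound, followed by a monotone limit if $\tau(z)=0$, gives
$$\lambda(\mathcal H(z))\le(d+1)u.\tag{13}$$

**Step (ii): Macbeath regions.** Let $M(z)=\{v:z\pm v\in E\}$. This set is symmetric and convex, and it meets the vertical axis in $[-\tau(z),\tau(z)]$. For $z,w,w'\in E$, $\eta\in[0,1]$ and $a\geq0$,
$$w=\eta z+(1-\eta)w'\ \Rightarrow\ M(w)\supset\eta M(z),\tag{14}$$
$$w\in z+aM(z)\ \Rightarrow\ (1-a)_+M(z)\subset M(w)\subset(1+a)M(z).\tag{15}$$
The first statement is convexity. For the second, write $w=z+av$ and apply (14) to $w=(1-a)z+a(z+v)$ and to $z=(w+a(z-v))/(1+a)$.

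We next bound $|M(z)|$ from below, for $y\in\frac32Q$ and $\tau=\tau(z)>0$. Consider
$$P_\tau(y)=\{p:\ h(y')\ge h(y)+p\cdot(y'-y)-\tau\ \text{ for all }y'\in2Q\}.$$
It is a convex body inside $\{|p|\le1+2\tau\}$. Let $p_0$ be a subgradient of $h$ at $y$. Put $f(v)=h(y+v)-h(y)-p_0\cdot v\ge0$, with $f(v)=\infty$ if $y+v\notin2Q$.

If $f(v)>\tau$, some affine minorant $v'\mapsto p\cdot v'-c$ of $f$, with $c\ge0$, exceeds $\tau$ at $v$. Multiplying it by $\tau/\max(c,\tau)$ gives another minorant, whose slope $p'$ satisfies $p_0+p'\in P_\tau(y)$ and $p'\cdot v>\tau$. Hence $(v,p_0\cdot v)\in M(z)$ whenever $|v\cdot(p-p_0)|\le\tau$ for all $p\in P_\tau(y)$.

By John's theorem, $P_\tau(y)-p_0$ lies in a centred ellipsoid of volume $\lesssim|P_\tau(y)|$. So these $v$ fill a volume $\gtrsim\tau^m/|P_\tau(y)|$. Taking the convex hull with $(0,\pm\tau)$ gives
$$|M(z)|\gtrsim\tau^d/|P_\tau(y)|.\tag{16}$$

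Now use Minty's change of variables $(y,p)\mapsto(y,y+p)$, which preserves volume. If $p\in P_\tau(y)$, $p'\in P_\tau(y')$ and $y+p=y'+p'$, adding the two defining inequalities gives $|y-y'|^2\le2\tau$. For $\tau\lesssim1$, the sum $y+p$ is bounded, so
$$\int_{\frac32Q}|P_\tau(y)|\,dy\lesssim\tau^{m/2}.\tag{17}$$

**Step (iii): packing, and part (a).** Let $\Lambda=\{z=(y,t):y\in Q,\ s/(d+1)\le\tau(z)\le2s\}$. Take points $z_i\in\Lambda$, with $M_i=M(z_i)$, such that the sets $z_i+M_i/5$ are disjoint.

Every $w=(y,t)\in z_i+M_i/5$ has $y\in\frac32Q$ and $s\lesssim\tau(w)\le3s$. By (15) and (16), $1/|M_i|\lesssim s^{-d}|P_{3s}(y)|$. Integrating this over the disjoint sets and using (17), and separately comparing volumes, we get
$$\#\{i\}\lesssim s^{-d}\cdot s\cdot s^{m/2}=s^{-m/2},\qquad\sum_i|M_i|\lesssim s.\tag{18}$$

Choose a maximal such family. For $z\in\Lambda$, the set $z+M(z)/5$ meets some $z_i+M_i/5$. Then (15) gives $M(z)\subset\frac32M_i$, so $z\in z_i+M_i/2$. Thus the sets $z_i+M_i/2$ cover $\Lambda$.

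Let $B_i=\bigcup_{z\in z_i+M_i/2}\mathcal H(z)$. If $x\in\mathcal H(z)$ for such a $z$, then by symmetry $x\in\mathcal H(w)$ for at least half of the points $w\in z+M_i/2\subset z_i+M_i$. Integrating (13) over $z_i+M_i$ gives $\lambda(B_i)\lesssim u$. Assigning $y\in Q$ to the first $i$ with $(y,h(y)+s)\in z_i+M_i/2$ proves (a).

**Step (iv): part (b).** If $s<\operatorname{dep}(x)\le2s$, consider the convex body
$$\Gamma_x=\{(y,t):y\in Q,\ h(y)\le t\le\ell_y(x)\},$$
with centroid $z_x$. Minkowski's centroid inclusion $z_x-(\Gamma_x-z_x)/d\subset\Gamma_x$ gives $\Gamma_x\subset z_x+dM(z_x)$. By (15), $\tau(z_x)\ge s/(d+1)$, so $z_x\in\Lambda$.

Put $x$ in the class $C_i$ of the first $i$ with $z_x\in z_i+M_i/2$. The classes are Borel because $z_x$ is continuous in $x$. Since $x\in\mathcal H(z_x)$, we have $C_i\subset B_i$. Moreover, by (15),
$$\Gamma_x\subset\Gamma_i:=E\cap(z_i+2dM_i).$$
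Let $\Pi_i$ be the projection of $\Gamma_i$ onto the $y$ coordinates. If $y\in Q$ and $C_i$ meets $\{\ell_y>h(y)\}$, then $y\in\Pi_i$. Since $M_i$ contains a vertical segment of length $\gtrsim s$, we have $|\Pi_i|\lesssim|M_i|/s$. Hence $\sum_i|\Pi_i|\lesssim1$ by (18).

For $0<\eta<1$, shrink $\Pi_i$ by the factor $1-\eta$ about the projection of $z_i$, and call the result $\Pi_i^\eta$. Then $\sum_i|\Pi_i\setminus\Pi_i^\eta|\lesssim\eta$. We claim that each $y\in Q$ lies in $\lesssim\eta^{-2d}$ of the sets $\Pi_i^\eta$.

If $y\in\Pi_i^\eta$, some $w=(y,t)$ equals $\eta z_i+(1-\eta)w'$ with $w'\in\Gamma_i$. By (14) and (15),
$$\eta M_i\subset M(w)\subset(2d+1)M_i,\qquad\eta s\lesssim\tau(w)\le(4d+2)s.$$
Let $w_0=(y,h(y)+(4d+2)s)$, which does not depend on $i$. Then $w-w_0\in M(w_0)$ and $c\eta M(w_0)\subset M(w)\subset M(w_0)$, with $c=c(d)>0$. So $z_i+M_i/5$ lies in $w_0+O(\eta^{-1})M(w_0)$ and has volume $\gtrsim\eta^d|M(w_0)|$. Disjointness proves the claim.

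For large $J$, choose $\eta\asymp J^{-1/(2d)}$ so that this overlap is at most $J/2$. A point lying in more than $J$ sets $\Pi_i$ then lies in more than $J/2$ sets $\Pi_i\setminus\Pi_i^\eta$. By Markov's inequality, such points have volume $\lesssim\eta/J\asymp J^{-q}$. For bounded $J$ the assertion is trivial. ∎

## Appendix C. Proof of Theorem 2

For bounded $n$, any fixed bounded admissible distribution satisfies the claims after enlarging $C_d$. So let $n$ be large. By Lemma 1, $\mathrm{CV}(R_n)\le\sqrt2\,\mathrm{CV}(R_n^2)$ whenever $\mathrm{CV}(R_n^2)\le1/\sqrt2$. It thus suffices to treat $R_n^2$. We keep the notation $U,V,u_\theta$ and $\varepsilon=n^{-1/(m+4)}$, so that $\varepsilon^{m/2+2}=n^{-1/2}$.

**Step (i): the fluctuations.** Let $\mu$ be supported in the unit ball, and let $a\in\{m/2,\,3m/4+1\}$ and $s_0=512\varepsilon$. Suppose that, for every $\theta$ and on the range $s_0\le s\le3/2$:

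- $u_\theta(1-s)\lesssim s^{m/2}$;
- the absolutely continuous part of $\pi_{\theta\sharp}\mu$ has density $\gtrsim s^a$ at $1-s$.

We prove that
$$\mathrm{sd}(nR_n^2)\lesssim1+\int_\varepsilon^1s^{3m/4-a}\,ds.\tag{19}$$

Let $N_\theta(t)=\#\{i\ge2:\theta\cdot X_i>t\}$ and $Z_\theta(t)=t-V_{\theta,N_\theta(t)}$. As a function of $t=\theta\cdot X_1$, the cost $\sum_k(U_{\theta,k}-V_{\theta,k})^2$ is continuous and piecewise quadratic, with derivative $2Z_\theta(t)$. The directions $\pm\theta$ have equal costs. So moving $X_1$ from $0$ to $x$ changes $nR_n^2$ by
$$4\int\!\!\int_0^{(\theta\cdot x)_+}Z_\theta(t)\,dt\,d\theta .$$
For $|x|\le1$, the directions with $\theta\cdot x>1-s$ have measure $\lesssim s^{m/2}$. Since $Z$ is independent of $X_1$, the Efron–Stein and Minkowski inequalities give
$$\mathrm{sd}(nR_n^2)\lesssim\sqrt n\int_0^1s^{m/2}\sup_\theta\|Z_\theta(1-s)\|_2\,ds.\tag{20}$$

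For independent $N\sim\mathrm{Bin}(n-1,p)$ and $N'\sim\mathrm{Bin}(n-1,p')$ with $p\le p'$, Markov's inequality applied to $(p'/p)^{(N-N')/2}$ gives
$$\mathbb P(N\ge N')\le e^{-(n-1)(\sqrt{p'}-\sqrt p)^2}.$$
The case $p=0$ follows by continuity. Write $t=1-s$, $Z=Z_\theta(t)$ and $w(s)=\sqrt{u_\theta(1-s)}$, and let $v>0$. If $Z>v$, at most $N_\theta(t)$ of the $\theta\cdot Y_j$ exceed $t-v$. If $Z<-v$, more than $N_\theta(t)$ of them exceed $t+v$. Discarding $Y_1$, we get
$$\mathbb P(\pm Z>v)\le e^{-(n-1)(w(s\pm v)-w(s))^2}.$$
Also $-s\le Z\le2$. The two hypotheses give
$$w(s')-w(s)\gtrsim(s'-s)(s')^{a-m/4}\qquad(s_0\le s<s'\le3/2).$$

If $2s_0\le s\le1$, apply this on $[s,s+v/4]$ for $v\le2$, and on $[s-v/2,s]$ for $v\le s$. Integrating the tails gives $\|Z\|_2\lesssim n^{-1/2}s^{m/4-a}$.

If $s<2s_0$ and $8s_0\le v\le2$, then
$$w(s+v)-w(s)\ge w(v/2)-w(v/4)\gtrsim v\,\varepsilon^{m/2+1}=v/(\varepsilon\sqrt n).$$
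Hence $\|Z\|_2\lesssim\varepsilon$, and this range contributes $\lesssim\sqrt n\,\varepsilon^{m/2+2}=1$ to (20). This proves (19).

**Step (ii): the mean.** Let $c\varepsilon/4\le\delta^2\le c\varepsilon$, for a small constant $c=c(d)\le1$. Suppose that, for a set of directions of measure $\omega$, there are $t_1<t_2$ with
$$t_2-t_1\gtrsim\delta^2,\qquad\mu(\theta\cdot x\ge t_2)\asymp\delta^m,\qquad\mu(t_1<\theta\cdot x<t_2)\lesssim\delta^{3m/2+4}.\tag{21}$$
The number of indices $k$ with $U_{\theta,k}\ge t_2$ and $V_{\theta,k}\le t_1$ is
$$\big(\#\{i:\theta\cdot X_i\ge t_2\}-\#\{j:\theta\cdot Y_j>t_1\}\big)_+ .$$
For i.i.d. binomials $N,N'$ of variance at least one, comparing second and fourth moments gives $\mathbb E(N-N')_+\gtrsim\mathrm{sd}(N)$. So the expected number of these indices is at least
$$c'\sqrt{n\delta^m}-C'n\delta^{3m/2+4}=\sqrt{n\delta^m}\,\big(c'-C'(\delta^2/\varepsilon)^{m/2+2}\big),$$
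where $c',C'$ do not depend on $c$. For $c$ small enough,
$$\mathbb E[nR_n^2]\gtrsim\omega\,\delta^4\sqrt{n\delta^m}\asymp\omega\,n^\alpha.\tag{22}$$

**Step (iii): the sphere.** Let $d\ge3$ and let $\mu$ be as in Section 4. On any round subsphere of $\mathbb S^{d-1}$ of dimension $j\ge1$ and radius $\varrho$, the moats with $16\delta_i\le\varrho$ cover at most half of the surface. Indeed, if such a moat meets the subsphere at $y_i$, it lies in $B(y_i,8\delta_i)$, and the balls $B(y_i,16\delta_i)$ are disjoint. On the unit $j$-sphere, a cap of chordal radius $v$ has measure proportional to $\int_0^vt^{j-1}(1-t^2/4)^{(j-2)/2}dt$. This at least doubles when $v\le1/2$ is doubled.

Applied to $\mathbb S^{d-1}$ itself, this shows that $\mu$ has density at most $2$. In particular, $u_\theta(1-s)\lesssim s^{m/2}$.

For $0<s\le3/2$, the level set $\{\theta\cdot x=1-s\}$ has dimension $d-2\ge1$ and radius at least $\sqrt{s/2}$. On at least half of it, the weight is therefore $\gtrsim s^{m/4+2}$. If $s\ge512\sup_i\delta_i^2$, the weight equals $1$ on at least half of it. The uniform law has projected density $\asymp s^{m/2-1}$. Thus Step (i) always applies with $a=3m/4+1$, and it applies with $a=m/2$ if all $\delta_i^2\le\varepsilon$.

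If $|\theta-c_i|\le\delta_i$, the band $2\delta_i<|x-\theta|<3\delta_i$ lies in the $i$-th moat, and the cap $|x-\theta|\le2\delta_i$ contains the island. So (21) holds with $\delta=\delta_i$, $t_1=1-\frac92\delta^2$ and $t_2=1-2\delta^2$.

For part (a), let all radii equal $\delta=\sqrt{c\varepsilon}$, and let the centres form a maximal $40\delta$-separated set. Then $\omega\gtrsim1$. By (19) and (22), $nR_n^2$ has standard deviation $\lesssim1$ and mean $\gtrsim n^\alpha$.

For part (b), take $j\ge j_0(d)$ and consider the band of points whose first coordinate lies in $(1/(j+1),1/j)$. In its middle third, choose a maximal $40\cdot2^{-j}$-separated set of centres, each with radius $2^{-j}$. For large $j_0$, all the balls $B(c_i,20\delta_i)$ are disjoint, and the islands of radius $2^{-j}$ have total measure $\gtrsim j^{-2}$. Given $n$, choose $j\asymp\log n$ with $c\varepsilon/4\le4^{-j}\le c\varepsilon$. Then $nR_n^2$ has standard deviation $\lesssim\log n$ and mean $\gtrsim n^\alpha/\log^2n$.

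**Step (iv): the plane.** Let $\delta=\sqrt{c\varepsilon}$. Spread half of the mass uniformly on the disc of radius $1-\delta^2$, and half on $\lceil2\pi/\delta\rceil$ equally spaced points of the unit circle. Step (i) applies with $m=1$ and $a=1/2$.

In every direction, at least one atom projects above $1-\delta^2/2$, and the mass above $1-\delta^2$ consists of $O(1)$ atoms. So $(1-\delta^2,1-\delta^2/2)$ contains a massless interval satisfying (21), and $\omega=1$. Now (19) and (22) give part (a) for $d=2$. ∎

## Appendix D. Proof of Proposition 3

Part (b) follows from Lemma 1 and (2).

For part (a), on the sphere the kernel equals $e^{-1/\sigma^2}e^{x\cdot x'/\sigma^2}$. Its power series gives a feature map with an orthogonal component $e^{-1/(2\sigma^2)}x/\sigma$. The covariance $\mathsf C$ of this feature map therefore satisfies
$$\|\mathsf C\|_{HS}\ge\frac{e^{-1/\sigma^2}\operatorname{tr}\mathrm{Cov}(\mu)}{\sigma^2\sqrt d},\qquad\operatorname{tr}\mathsf C=1-\mathbb Ee^{-|X_1-Y_1|^2/(2\sigma^2)}\le\frac{\operatorname{tr}\mathrm{Cov}(\mu)}{\sigma^2}.$$
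The two empirical mean embeddings are i.i.d. with covariance $\mathsf C/n$. By the first claim of Lemma 1, their squared distance has CV at least $\|\mathsf C\|_{HS}/\operatorname{tr}\mathsf C\ge e^{-1/\sigma^2}/\sqrt d$. ∎
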